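\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Set}{Set}

\title{Unimodal Mono-Partite Matching Bandits:\\ a Pigeonhole Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of repeatedly pairing $2L$ players, with rank-one success probabilities and semi-bandit feedback. \citet{RG} state that their version of the algorithm GRAB has regret at most $\sum_a \frac{8}{\Delta_a}\log T+O(\log\log T)$, where $a$ ranges over the $2L-2$ neighbors of the best matching. Their argument uses an external regret theorem and two lemmas whose proofs are postponed. We give a short, complete proof from the inequalities of Hoeffding and Pinsker. One integrable random variable accounts for all the randomness, and the pigeonhole principle then limits how often a wrong leader is elected. The proof yields the stronger bound $\sum_a \frac{4}{\Delta_a}\log T+O(1)$, and it covers both selection criteria of the algorithm at once.
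\end{abstract}

\section{Introduction}

A game server has to split $2L$ waiting players into couples, and a game starts only if both members of a couple accept it. The server does not know how likely each player is to accept. It must learn this from the outcomes of its own proposals, while losing as few games as possible.

For this problem \citet{RG} adapt the algorithm GRAB of \citet{GRAB}. The algorithm greedily elects a \emph{leader} from the empirical means, and explores only the matchings that are one exchange away from it. Their main theorem bounds the regret after $T$ iterations by $O(\frac{L}{\Delta}\log T)$, with an explicit leading term, where $\Delta$ is the smallest gap of a neighbor of the optimum. The difficulty is to show that a wrong leader does not last.

We handle this difficulty as follows. If a leader is elected very often, then some matching is chosen very often under it. At some iteration, therefore, both the leader and the chosen matching are accurately estimated. Greediness now says that the chosen matching is no better than the leader. Optimism says that no neighbor is better than the chosen matching. So the leader is a local optimum, and hence the global one. This reasoning is deterministic once a single random threshold is fixed, and it never has to show that a good neighbor gets sampled.

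We obtain the main theorem for the same algorithm and under the same assumption, with half the leading constant and a bounded remainder. The same lines prove the explicit bound that Rodet and Gaudel state for their second criterion. Their big-$O$ abbreviation of that second bound needs a correction, given in Remark~\ref{rq:abbrev}.

Section~\ref{sec:setting} defines the problem and Section~\ref{sec:related} reviews earlier proofs. Section~\ref{sec:methodo} gives the combinatorial structure, Section~\ref{sec:algo} recalls the algorithm, and Section~\ref{sec:analysis} states and proves the regret bounds.

\section{Setting}\label{sec:setting}

Let $L\ge2$ and write $[n]=\{1,\dots,n\}$. The players $i\in[2L]$ have unknown parameters, labelled for the analysis so that $\theta_1\ge\dots\ge\theta_{2L}\ge0$. A \emph{couple} is a set $e=\{i,j\}$ of two players, and its success probability is $\rho_e=\theta_i\theta_j\in[0,1]$. A \emph{matching} $a$ is a partition of the players into couples, and its expected reward is $\mu_a=\sum_{e\in a}\rho_e$.

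At iteration $t$ the learner plays a matching $a(t)$ and sees one outcome for each of its couples. The successive outcomes of a couple $e$ are the terms of an i.i.d.\ Bernoulli sequence with mean $\rho_e$.

The matching $a^*=\{\{2k-1,2k\}:k\in[L]\}$ is optimal. Indeed, replacing $\{1,i\},\{2,j\}$ by $\{1,2\},\{i,j\}$ adds $(\theta_1-\theta_j)(\theta_2-\theta_i)\ge0$ to the reward, and one continues with the remaining players. The gaps and the regret are
\[
\Delta_a=\mu_{a^*}-\mu_a\in[0,L],\qquad R(T)=\EE\sum_{t=1}^T\Delta_{a(t)} .
\]
The terms $O(1)$ and $O(\log\log T)$ refer to $T\to\infty$ on a fixed instance.

\section{Related Work}\label{sec:related}

Rank-one matching bandits were studied by \citet{SAM}, who obtain a regret of $O(\frac{L\log L}{\Delta}\log T)$ in the monopartite case. \citet{RG} remove the factor $\log L$. They divide the iterations into three classes. When the leader is optimal, they invoke the regret theorem for KL-CombUCB from \citet{GRAB}. When it is sub-optimal with correctly sorted couples, they use a lemma giving $O(\log\log T)$ iterations. When its couples are wrongly sorted, they use a second lemma giving $O(1)$ iterations. The proofs of these two lemmas are left to a full version, and we are not aware of one.

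\subsection{Unimodality}

The closest complete proofs concern other unimodal algorithms. The leader, its private clock, the forced plays, and the separate treatment of right and wrong leaders all come from OSUB \citep{OSUB}. That analysis subdivides the iterations with a wrong leader and controls the pieces through a concentration inequality at stopping times. The same plan is followed for rankings \citep{GRAB,UniRank} and for matroids \citep{DG}, where it gives $O(\log\log T)$ wrong elections. \citet{UTS} obtain $O(1)$ wrong elections for a Thompson sampling algorithm. They also point out that the reduction to an ordinary bandit around the optimum needs care, since samples are also collected under other leaders.

Our proof needs no such reduction, no stopping times, no peeling bound for the index \citep{KLUCB}, and no separate count of wrongly sorted leaders.

Several of our tools are borrowed. Lemma~\ref{lem:unimodal}(b) is the relaxed unimodality lemma of \citet{RG}, which we prove again for both criteria. The sum $V_e$ in Lemma~\ref{lem:threshold} is taken from the analysis of KL-UCB by \citet{Honda}, who traces the technique to his work with Takemura. The time after which an index stays nearly optimistic is also used by \citet[Chapter~10]{LS}. Arguing path by path beyond an integrable threshold is common for top-two algorithms \citep{TopTwo}, and sub-sampling algorithms exploit the fact that the most played arm has many samples \citep{SDA}. Our contribution is the argument of Lemma~\ref{lem:wrong} and the resulting joint proof for the two criteria.

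\section{Methodology}\label{sec:methodo}

We work throughout under the assumption of \citet{RG}.

\begin{assumption}[inter-pair strict order]\label{hyp}
$\theta_{2k}>\theta_{2k+1}$ for every $k\in[L-1]$.
\end{assumption}

It makes the exchanges of Section~\ref{sec:setting} strict improvements, so $a^*$ is the only optimal matching. It also implies that at most two players have $\theta_i=0$.

An \emph{ordered matching} $\ell=(\ell_1,\dots,\ell_L)$ is a list of the couples of a matching, and that matching is denoted $\Set(\ell)$. We call $\ell$ \emph{sorted} if $\rho_{\ell_1}\ge\dots\ge\rho_{\ell_L}$. The \emph{optimum leader} $\ell^*$ is given by $\ell^*_k=\{2k-1,2k\}$.

A \emph{neighbor} of $\ell$ is a matching obtained by removing two consecutive couples $\ell_k=\{i,i'\}$, $\ell_{k+1}=\{j,j'\}$ and adding $e=\{i,j'\}$, $e'=\{j,i'\}$. The set $\Nc(\ell)$ of neighbors has $2L-2$ elements. For such a neighbor $a$ and for weights $w$ on the couples, the \emph{gain} of $a$ over $\ell$ is
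\[
G_{\ell,a}(w)=
\begin{cases}
\frac12(w_e+w_{e'})-\frac12(w_{\ell_k}+w_{\ell_{k+1}}) & \text{for criterion V1},\\[2pt]
\max(w_e,w_{e'})-w_{\ell_k} & \text{for criterion V2}.
\end{cases}
\]
We also set $G_{\ell,\Set(\ell)}=0$. Let $\alpha,\beta\ge0$. For either criterion, if $w\le w'+\alpha$ on the added couples and $w\ge w'-\beta$ on the removed couples, then
\begin{equation}\label{eq:lip}
G_{\ell,a}(w)\le G_{\ell,a}(w')+\alpha+\beta .
\end{equation}

For $a\in\Nc(\ell^*)$ put $d_a=-G_{\ell^*,a}(\rho)$. With the names above, $\Delta_a=(\theta_i-\theta_j)(\theta_{i'}-\theta_{j'})$ and
\begin{equation}\label{eq:da}
d_a=
\begin{cases}
\Delta_a/2 & \text{for V1},\\
\min\{\theta_i(\theta_{i'}-\theta_{j'}),\ \theta_{i'}(\theta_i-\theta_j)\} & \text{for V2}.
\end{cases}
\end{equation}
In both cases $d_a>0$ by Assumption~\ref{hyp}.

\begin{lemma}[relaxed unimodality]\label{lem:unimodal}
Let $\ell$ be sorted. For either criterion:
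\begin{enumerate}
\item[(a)] if the neighbor $a$ replaces $\ell_k,\ell_{k+1}$ by $e,e'$, then $G_{\ell,a}(\rho)\le0$ if and only if $\max(\rho_e,\rho_{e'})\le\rho_{\ell_k}$;
\item[(b)] if $G_{\ell,a}(\rho)\le0$ for all $a\in\Nc(\ell)$, then $\ell=\ell^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For V2 this is the definition. For V1, note that $\rho_e\rho_{e'}=\rho_{\ell_k}\rho_{\ell_{k+1}}$. The larger of two nonnegative numbers with sum $S$ and product $P$ is $\frac12(S+\sqrt{S^2-4P})$, which is strictly increasing in $S$. So the two sums compare in the same way as the two maxima.

(b) By (a), $\ell_k=\{i,i'\}$ maximizes $\rho$ among the six couples inside $\ell_k\cup\ell_{k+1}$. This maximum is positive, because at most two players have parameter $0$. For $j\in\ell_{k+1}$, the inequalities $\theta_i\theta_j\le\theta_i\theta_{i'}$ and $\theta_{i'}\theta_j\le\theta_i\theta_{i'}$ therefore give $\theta_j\le\min(\theta_i,\theta_{i'})$. Thus $\ell$ lists the players two at a time in nonincreasing order of $\theta$, and Assumption~\ref{hyp} forces $\ell=\ell^*$.
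\end{proof}

\section{GRAB Algorithm}\label{sec:algo}

Let $T_e(t)$ be the number of plays of the couple $e$ before iteration $t$. Let $\hat\rho_e(t)$ be the mean of their outcomes, or $0$ if there are none. Write $\kl$ for the Kullback--Leibler divergence between Bernoulli laws, and put
\[
K=2L-1,\qquad g(n)=\log n+3\log\log n .
\]
For $n\ge3$, the function $g$ is increasing and $g(n)\ge\log n$. Iteration $t$ of the algorithm of \citet{RG} has three steps.

\begin{enumerate}
\item \emph{Election.} For $k=1,\dots,L$, let $\ell_k$ maximize $\hat\rho_e(t)$ among the couples disjoint from $\ell_1,\dots,\ell_{k-1}$. The list $\ell=\ell(t)$ is the \emph{leader}. Let $n(t)$ be the number of times this list has been elected, including the present one.
\item \emph{Indices.} Let $q_e(t)=+\infty$ if $T_e(t)=0$, and otherwise
\[
q_e(t)=\sup\bigl\{p\in[\hat\rho_e(t),1]:\ T_e(t)\kl(\hat\rho_e(t),p)\le g(n(t))\bigr\}.
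\]
\item \emph{Play.} If $n(t)\equiv1\pmod K$, the iteration is \emph{forced} and $a(t)=\Set(\ell)$. Otherwise it is \emph{free}, and $a(t)$ maximizes $G_{\ell,a}(q(t))$ over the $K$ candidates $a\in\{\Set(\ell)\}\cup\Nc(\ell)$.
\end{enumerate}

\begin{remark}[Conventions]
Rodet and Gaudel write V1 as the maximization of $\sum_{e\in a}q_e(t)$. This sum equals $2G_{\ell,a}(q(t))$ plus a finite term that does not depend on $a$. They write V2 with the gain truncated at $0$. We read that rule as playing the leader when no neighbor has a positive gain, so it is a case of Step~3. Our proof allows any tie-breaking in Steps~1 and~3. It also allows any convention for the indices when $n(t)\le2$, where $g$ is negative or undefined.
\end{remark}

\section{Theoretical Analysis}\label{sec:analysis}

Theorem~\ref{th:v1} implies the main theorem of \citet{RG}, which has $8$ in place of $4$ and $O(\log\log T)$ in place of $O(1)$. Theorem~\ref{th:v2} is compared with their second theorem in Remarks~\ref{rq:v2} and~\ref{rq:abbrev}.

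\begin{theorem}[Regret with criterion V1]\label{th:v1}
Under Assumption~\ref{hyp}, with $\Delta=\min_{a\in\Nc(\ell^*)}\Delta_a$,
\[
R(T)\le\sum_{a\in\Nc(\ell^*)}\frac{4}{\Delta_a}\log T+O(1)\le\frac{8(L-1)}{\Delta}\log T+O(1).
\]
\end{theorem}

\begin{theorem}[Regret with criterion V2]\label{th:v2}
For $k\in[L-1]$ let
\[
\Delta^{(k)}=(\theta_{2k-1}-\theta_{2k+2})(\theta_{2k}-\theta_{2k+1}),\qquad
\tilde\Delta^{(k)}=\theta_{2k-1}(\theta_{2k}-\theta_{2k+1}),\qquad
r_k=\frac{\Delta^{(k)}}{(\tilde\Delta^{(k)})^2}.
\]
Under Assumption~\ref{hyp}, $R(T)\le2\sum_{k=1}^{L-1}r_k\log T+O(1)$.
\end{theorem}

We prove the two theorems together. We (1) build a random threshold $M$ with finite expectation, (2) bound the elections of each wrong leader in terms of $M$, and (3) bound the plays of each neighbor under $\ell^*$. Only the first step involves probability.

We use two standard inequalities. Hoeffding's inequality says that the mean of $s$ i.i.d.\ Bernoulli variables is more than $\eps$ away from its expectation with probability at most $2\exp(-2s\eps^2)$. Pinsker's inequality says that $\kl(x,p)\ge2(x-p)^2$. When $n(t)\ge3$ and $T_e(t)\ge1$, it gives
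\begin{equation}\label{eq:pinsker}
q_e(t)\le\hat\rho_e(t)+\sqrt{g(n(t))/(2T_e(t))}.
\end{equation}

Fix $\eps>0$ so small that each of the finitely many numbers $|\rho_e-\rho_{e'}|$ and $|G_{\ell,a}(\rho)|$ is either zero or at least $8\eps$.

\begin{lemma}[Random threshold]\label{lem:threshold}
There is a random integer $M\ge3$ with $\EE M<\infty$ and $g(3KM)\le2\eps^2M$ such that, almost surely, for all couples $e$ and all iterations $t$,
\begin{align}
T_e(t)\ge M&\ \Longrightarrow\ |\hat\rho_e(t)-\rho_e|\le\eps,\label{eq:acc}\\
n(t)\ge M&\ \Longrightarrow\ q_e(t)\ge\rho_e-\eps.\label{eq:opt}
\end{align}
\end{lemma}

\begin{proof}
Fix $e$. Let $x_s$ be the mean of its first $s$ outcomes, let $p=\rho_e-\eps$, and set
\[
U_e=\sum_{s\ge1}s\,\ind\{|x_s-\rho_e|>\eps\},\qquad
V_e=\sum_{s\ge1:\ x_s<p}\exp\bigl(s\kl(x_s,p)\bigr).
\]
By Hoeffding's inequality, $\EE U_e\le\sum_s2s\exp(-2s\eps^2)<\infty$.

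If $p\le0$ or $\rho_e=1$, then $V_e=0$ almost surely. Otherwise, let $x<p$ be a possible value of $x_s$; there are at most $s$ such values. The probability of $\{x_s=x\}$ equals $\exp(-s\kl(x,\rho_e))$ times the probability of the same event for Bernoulli variables of mean $x$. Hence
\[
\PP(x_s=x)\exp\bigl(s\kl(x,p)\bigr)\le\exp\bigl(s[\kl(x,p)-\kl(x,\rho_e)]\bigr).
\]
The bracket equals $x\log\frac{\rho_e}{p}+(1-x)\log\frac{1-\rho_e}{1-p}$, which increases with $x$. It is therefore at most its value at $p$, namely $-\kl(p,\rho_e)\le-2\eps^2$. So $\EE V_e\le\sum_ss\exp(-2s\eps^2)<\infty$.

Choose an integer $m_0\ge3$ such that $g(3Km)\le2\eps^2m$ for all $m\ge m_0$, and let
\[
M=m_0+\Bigl\lceil\sum_e(U_e+V_e)\Bigr\rceil .
\]
Write $s=T_e(t)$. If $|x_s-\rho_e|>\eps$, then $s\le U_e<M$, which proves \eqref{eq:acc}. Now let $n(t)\ge M$. If $s=0$ or $x_s\ge p$, then $q_e(t)\ge p$ trivially. If $x_s<p$, then $s\kl(x_s,p)\le\log V_e\le g(n(t))$, and again $q_e(t)\ge p$. This proves \eqref{eq:opt}.
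\end{proof}

The next two lemmas hold on every trajectory that satisfies \eqref{eq:acc} and \eqref{eq:opt}.

\begin{lemma}[Elections of a wrong leader]\label{lem:wrong}
An ordered matching $\ell$ that is elected at least $3KM$ times equals $\ell^*$.
\end{lemma}

\begin{proof}
\emph{Pigeonhole.} The first $KM$ elections of $\ell$ include $M$ forced plays of $\Set(\ell)$. The next $2KM$ elections include $2(K-1)M>KM$ free iterations. So one of the $K$ candidates, say $b$, is played at more than $M$ of these free iterations. Let $t$ be the last of them at which $b$ is played. Then $M\le n(t)\le3KM$, and $T_e(t)\ge M$ for every couple $e$ of $\ell$ or of $b$. Drop $t$ from the notation. By \eqref{eq:pinsker}, \eqref{eq:acc}, \eqref{eq:opt} and $g(3KM)\le2\eps^2M$,
\begin{gather*}
|\hat\rho_e-\rho_e|\le\eps\quad\text{and}\quad q_e\le\rho_e+2\eps\qquad\text{for the couples $e$ of $\ell$ and of $b$},\\
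q_e\ge\rho_e-\eps\qquad\text{for all couples $e$}.
\end{gather*}

\emph{Greediness.} Let $e\subset\ell_k\cup\ell_{k+1}$ be a couple of $\ell$ or of $b$. It was available when $\ell_k$ was chosen, so $\hat\rho_e\le\hat\rho_{\ell_k}$. Hence $\rho_e\le\rho_{\ell_k}+2\eps$, and the choice of $\eps$ gives $\rho_e\le\rho_{\ell_k}$. Taking $e=\ell_{k+1}$ for each $k$ shows that $\ell$ is sorted. If $b$ is a neighbor, taking for $e$ its two added couples gives $G_{\ell,b}(\rho)\le0$ by Lemma~\ref{lem:unimodal}(a). If $b=\Set(\ell)$, this gain is $0$.

\emph{Optimism.} Let $a\in\Nc(\ell)$. Since $b$ was chosen at a free iteration, two uses of \eqref{eq:lip} give
\[
G_{\ell,a}(\rho)\le G_{\ell,a}(q)+3\eps\le G_{\ell,b}(q)+3\eps\le G_{\ell,b}(\rho)+6\eps\le6\eps .
\]
By the choice of $\eps$, $G_{\ell,a}(\rho)\le0$. Lemma~\ref{lem:unimodal}(b) now gives $\ell=\ell^*$.
\end{proof}

\begin{lemma}[Plays under the optimum leader]\label{lem:right}
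Let $a\in\Nc(\ell^*)$ and $T\ge3$. The number $N_a$ of iterations $t\le T$ with $\ell(t)=\ell^*$ and $a(t)=a$ satisfies
\[
N_a\le M+\frac{8\,g(T)}{9\,d_a^2}.
\]
\end{lemma}

\begin{proof}
Suppose $N_a>M$, and let $t$ be the last of these iterations. It is free, it has $M\le n(t)\le T$, and each couple of $a$ has already been played at least $N_a-1\ge M$ times. Use \eqref{eq:pinsker} and \eqref{eq:acc} on the added couples and \eqref{eq:opt} on the removed ones. Since $a$ was chosen and the leader has gain $0$, \eqref{eq:lip} gives
\[
0\le G_{\ell^*,a}(q(t))\le-d_a+2\eps+\sqrt{\frac{g(T)}{2(N_a-1)}} .
\]
As $2\eps\le d_a/4$, it follows that $N_a-1\le8g(T)/(9d_a^2)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:v1} and~\ref{th:v2}]
Regret arises only when the leader is wrong, or when it is $\ell^*$ and a neighbor is played. There are fewer than $(2L)!$ ordered matchings, and an iteration costs at most $L$. For $T\ge3$, Lemmas~\ref{lem:wrong} and~\ref{lem:right} give, almost surely,
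\[
\sum_{t=1}^T\Delta_{a(t)}\le3KL\,(2L)!\,M+\sum_{a\in\Nc(\ell^*)}\Delta_a\Bigl(M+\frac{8\,g(T)}{9\,d_a^2}\Bigr).
\]
Since $\EE M<\infty$ and $\frac89g(T)\le\log T+O(1)$,
\begin{equation}\label{eq:main}
R(T)\le\sum_{a\in\Nc(\ell^*)}\frac{\Delta_a}{d_a^2}\log T+O(1).
\end{equation}
For V1 we have $d_a=\Delta_a/2$, and \eqref{eq:main} is Theorem~\ref{th:v1}.

For V2, fix $k$ and write $A\ge B>C\ge D$ for $\theta_{2k-1},\dots,\theta_{2k+2}$. By \eqref{eq:da}, the neighbor that pairs $2k-1$ with $2k+1$ has $\Delta_a/d_a^2=r_k=\frac{A-D}{A^2(B-C)}$. The neighbor that pairs $2k-1$ with $2k+2$ has
\[
\frac{\Delta_a}{d_a^2}=\max\Bigl\{\frac{A-C}{A^2(B-D)},\ \frac{B-D}{B^2(A-C)}\Bigr\}.
\]
The first fraction is at most $r_k$ because $C\ge D$. The second is at most $r_k$ because $(1-\frac CB)(1-\frac DB)\le(1-\frac CA)(1-\frac DA)$. So \eqref{eq:main} gives Theorem~\ref{th:v2}.
\end{proof}

The proofs are complete. The two remarks below only relate Theorem~\ref{th:v2} to its original formulation.

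\begin{remark}[The explicit bound for V2]\label{rq:v2}
In \citet{RG}, the coefficient of $\log T$ for V2 is a sum over $k$ and over the namings $\ell^*_k=\{i,i'\}$, $\ell^*_{k+1}=\{j,j'\}$. Its terms are $8\Delta_a/(\theta_i(\theta_{i'}-\theta_{j'}))^2$, where $a$ exchanges $i'$ and $j$. The term with $(i,i',j,j')=(2k-1,2k,2k+2,2k+1)$ equals
\[
\frac{8(A-C)(B-D)}{A^2(B-C)^2}=8r_k+\frac{8(A-B)(C-D)}{A^2(B-C)^2}\ge8r_k .
\]
Theorem~\ref{th:v2} therefore implies their inequality.
\end{remark}

\begin{remark}[The abbreviated bound for V2]\label{rq:abbrev}
\citet{RG} abbreviate that inequality as $O(L\Delta\tilde\Delta^{-2}\log T)$, where $\Delta=\min_k\Delta^{(k)}$ and $\tilde\Delta=\min_k\tilde\Delta^{(k)}$. Theorem~\ref{th:v2} gives this form with an absolute constant if both gaps are instead taken at a $k$ that maximizes $r_k$. With two separate minima, the constant must depend on the instance, as the usual change of measure shows.

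Take $L=3$ and independent outcomes. For $0<\eta\le\frac1{20}$, let $\theta_i=\frac12+(5-i)\eta$ for $i\le5$ and $\theta_6=\frac14$. Then $\Delta\le3\eta^2$ and $\tilde\Delta\ge\eta/2$, so $L\Delta\tilde\Delta^{-2}\le36$. Let $S$ count the iterations $t\le T$ with $\{5,6\}\notin a(t)$. Such an iteration plays two couples $\{5,i\}$ and $\{6,j\}$. Comparing them with $\{5,6\}$ and $\{i,j\}$ shows that it costs at least $(\theta_i-\theta_6)(\theta_j-\theta_5)\ge\eta/4$.

Define a second instance by changing only $\theta_5'=\frac12+\frac32\eta$ and $\theta_6'=1/(8\theta_5')$. Its parameters are distinct, and its optimal matching does not contain $\{5,6\}$. Let $\PP$ and $\PP'$ be the laws of the first $T$ iterations in the two instances. Only the couples joining $\{5,6\}$ to $[4]$ change their means. These means move by at most $2\eta$ within $[0.1,0.5]$, so the chain rule gives $\mathrm{KL}(\PP,\PP')\le c\eta^2\,\EE S$ with $c$ an absolute constant.

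Theorem~\ref{th:v2} and Markov's inequality, applied to both instances, give $\PP(S>T/2)+\PP'(S\le T/2)=O(\log T/T)$. The Bretagnolle--Huber inequality states that $\PP(F)+\PP'(F^c)\ge\frac12\exp(-\mathrm{KL}(\PP,\PP'))$ for every event $F$ \citep[Theorem~14.2]{LS}. Hence $c\eta^2\,\EE S\ge(1-o(1))\log T$, and so $\liminf_TR(T)/\log T\ge1/(4c\eta)$. This is unbounded as $\eta\to0$.
\end{remark}

\section{Conclusion}

The regret bound for monopartite GRAB follows from one integrable threshold, one pigeonhole argument, and the fact that an exchange preserves the product of two success probabilities. For both criteria, the expected number of iterations with a wrong leader is finite, and the $\log\log T$ remainder disappears. Our constant term comes from a sum over all possible leaders, as the original remainder does. We have not tried to make it polynomial in $L$.

\end{document}
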